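\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ICR}{\mathrm{ICR}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{frontmatter}

\title{A Square-Root Law for Limit Uniqueness in Multi-Market Global Games with State-Dependent Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

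\begin{abstract}
How much corrupted data can equilibrium selection tolerate? In the multi-market global game of Golden (2026), each of two players estimates $d$ payoffs from $M$ markets, and each observation is corrupted with probability $\varepsilon$. We let the corrupted values depend on the payoff state, with Gaussian dense noise and a prior that has a bounded, continuous, positive density. For rank-one coordination games bounded away from dominance and from a risk-dominance tie, selection is governed by $\lambda=\varepsilon\sqrt{dM}$. When $\lambda$ exceeds a constant, a fixed bounded corruption rule keeps both strict equilibria rationalizable as noise vanishes. This holds for the median and for every other equivariant estimator with errors of order $M^{-1/2}$ and exponential tails. When $\lambda$ is below a smaller constant, the risk-dominant equilibrium is selected under every rule with a given bound on its values. Neither constant depends on the number of actions or markets. The second half follows from a contagion theorem whose total-variation tolerance does not depend on the dimension of the state.
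\end{abstract}

\end{frontmatter}

%----------------------------------------------------------------------
\section{Introduction}
\label{sec:intro}
%----------------------------------------------------------------------

Small private errors select an equilibrium because they prevent players from agreeing on where one region of payoffs ends and the next begins \citep{carlsson1993,frankel2003}. When signals are estimates computed from imperfect data, it is natural to hope that a good estimator is all this mechanism needs.

\citet{golden2026} gives that hope a precise form. After proving that rank-one supermodular games have no better response cycles, Golden lets players observe the same $d$ payoffs in $M$ markets. A fraction $\varepsilon<1/2$ of the observations is corrupted, and players act on entrywise medians. The estimation error is proportional to the noise scale $\sigma$, whatever the corrupted values. Golden therefore treats the contamination bias as harmless in the limit $\sigma\to0$, and conjectures limit uniqueness for rank-one games at every fixed $M$ and $\varepsilon$ (Conjecture~5.13).

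The estimation bound holds state by state, so it covers corrupted values that depend on the true payoffs. That is the usual meaning of adversarial contamination \citep{huber1964}. We ask how far the selection statement extends in the same direction.

\medskip
\noindent\textbf{This paper.} It extends until the expected number of corrupted observations, $\varepsilon dM$, reaches the order of the square root of the number of observations, $\sqrt{dM}$. Beyond that point the corruption can act as a public signal.

The signal travels in the average level of payoffs, which has no bearing on best replies. Each player estimates this level to within about $\sigma/\sqrt{dM}$, while the corruption can move it by about $\sigma\varepsilon$. If the second quantity is much larger, the corruption can round the level to one grid when the state lies in a target region, and to an interlaced grid when it does not. Membership in the region becomes approximate common knowledge, and contagion stops at its boundary.

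Selection therefore fails well before estimation does. With $k=\varepsilon d$ corrupted entries per market on average, the threshold is at $M$ of order $d/k^2$. Golden's entrywise error bound keeps improving until $M$ is of order $d^2\log d/k^2$. In between, additional markets sharpen the estimates but can destroy uniqueness.

\medskip
\noindent\textbf{Contributions.} There are three.

\emph{First}, we construct the corruption rule (Theorem~\ref{thm:code}). It is bounded, does not depend on $\sigma$, gives all corrupted entries the same value, and vanishes outside a set of states of arbitrarily small probability. It preserves any given strict equilibrium once $\varepsilon\sqrt{dM}$ exceeds a constant. The constant depends only on the equilibrium's dominance level and the estimator's efficiency, so replacing the median by another efficient equivariant estimator does not help.

\emph{Second}, we show that for every $\varepsilon>0$ and every $M$, limit uniqueness can fail at all rank-one games near the symmetric risk-dominance tie (Proposition~\ref{prop:any}).

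\emph{Third}, we prove that the square-root scale is optimal. A $(p_1,p_2)$-dominant profile with $p_1+p_2<1$ is still selected when a smooth, light-tailed noise law is perturbed at every state by a small amount in total variation (Theorem~\ref{thm:robust}). The tolerance is independent of the dimension. Together with the first result, this gives the square-root law (Theorem~\ref{thm:main}).

\medskip
\noindent\textbf{Scope of the results.} Golden's Assumption~5.2 allows adversarial values, but Definition~5.1 there takes the noise to be independent of the state. Our examples drop that independence. They limit how far the conjecture can be extended, and do not refute it as stated. We use Gaussian dense noise, bounded corruption values, and a prior density on $\R^d$ in place of a prior on the sphere. No result here relies on the characterization of \citet{veiel2025}.

\medskip
\noindent\textbf{Related literature.} For state-independent noise, selection by risk dominance and $p$-dominance is due to \citet{carlsson1993} and \citet{frankel2003}. \citet{oury2013} carries noise-independent selection over to multidimensional states. The closest precursor of Theorem~\ref{thm:robust} is \citet{msy2016}, who obtain selection from common certainty of nearly uniform rank beliefs. A total-variation bound at each state does not give that condition, because the perturbation can be concentrated on a thin set of signals. Our proof works with averages instead. It adapts the potential-maximization method of \citet{ui2001} and \citet{morrisui2005}.

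That signals which separate nearby states can restore multiplicity is known from \citet{yang2015} and \citet{morrisyang2022}, where players choose their own information. \citet{ui2023} studies ambiguity about signal quality. Our players have a common prior, and our question is how much contamination such a separation requires.

The interlaced grids are the quantization index modulation of \citet{chen2001}, which is related to the dirty-paper coding of \citet{costa1983}. Square-root laws govern detectability in steganography and covert communication \citep{ker2007,bash2013}, and the divergence computation behind the scale $\varepsilon\sqrt{dM}$ is the same here. What we add is that this scale determines rationalizable behavior.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:model} sets up the game. Section~\ref{sec:main} states the square-root law and gives the two constructions. Section~\ref{sec:sharp} proves the matching selection theorem. Section~\ref{sec:discussion} lists open questions.

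%----------------------------------------------------------------------
\section{Model}
\label{sec:model}
%----------------------------------------------------------------------

\subsection{Payoffs and dominance}

Player $i\in\{1,2\}$ has actions $A_i=\{1,\dots,N_i\}$ with $N_i\ge2$, and $j$ denotes her opponent. The state $y\in\R^d$, with $d=2N_1N_2$, lists all payoffs $\pi_i(a)$. Its prior density $\rho$ is bounded, continuous and strictly positive. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $L^1$ norm.

\begin{definition}[$p$-dominance]
Let $p\in[0,1]^2$. A profile $a^*$ is \emph{$p$-dominant} at $y$ if each $a_i^*$ is the unique best reply to every belief giving probability at least $p_i$ to $a_j^*$. The set of such states is $\calP(a^*,p)$. For a scalar $r$, $r$-dominant means $(r,r)$-dominant.
\end{definition}

This is the strict form of the notion in \citet{mrs1995} and \citet{kajii1997}. The set $\calP(a^*,p)$ is defined by finitely many strict linear inequalities, so it is open and convex. It contains the nonempty set $\calP(a^*,0)$ on which both actions are strictly dominant.

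A rank-one supermodular game has payoffs $\pi_i(a)=\varphi_i(a_i)\psi_i(a_j)$ with strictly increasing factors \citep[Lemma~3.1]{golden2026}. We call it a \emph{rank-one coordination game} if $\psi_i(1)<0<\psi_i(N_j)$ for both players. In that case set
\[
t_i:=\frac{-\psi_i(1)}{\psi_i(N_j)-\psi_i(1)}\in(0,1).
\]
The top profile $(N_1,N_2)$ is $p$-dominant when $p_i>t_i$ for both $i$. The bottom profile $(1,1)$ is $p$-dominant when $p_i>1-t_i$ for both $i$. The \emph{risk-dominant} profile is the top one if $t_1+t_2<1$, and the bottom one if $t_1+t_2>1$. The game is \emph{$\kappa$-separated} if
\[
t_1,t_2\in[\kappa,1-\kappa]\qquad\text{and}\qquad|t_1+t_2-1|\ge\kappa .
\]

\subsection{Multi-market signals}

Player $i$'s data form the $d\times M$ matrix
\[
X_i=y\one^\top+\sigma(S_i+W_i),\qquad (S_i)_{lm}=I_{ilm}\,b_{ilm}(y).
\]
The entries of $W_i$ are standard normal, and the $I_{ilm}$ are Bernoulli with mean $\varepsilon\in(0,1/2)$. All of these variables are independent of each other and of $y$. The measurable functions $b_{ilm}$ form the \emph{corruption rule}, which is common knowledge. The rule is \emph{$B$-bounded} if $|b_{ilm}|\le B$. Throughout,
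\[
\lambda:=\varepsilon\sqrt{dM},\qquad h:=\sigma/\sqrt M .
\]
As in \citet{golden2026}, a player conditions only on an estimate $x_i=T(X_i)$. Limits are taken as $h\to0$ with $d$, $M$ and $\varepsilon$ fixed.

\begin{definition}[Efficient estimator]
Let $K\ge1$. A measurable map $T:\R^{d\times M}\to\R^d$ is \emph{$K$-efficient} if $T(z\one^\top+cX)=z+cT(X)$ for all $z\in\R^d$ and $c>0$, and
\[
\E\exp\bigl(|u\cdot\sqrt M\,T(W_i)|/K\bigr)\le2\quad\text{for every unit vector }u.
\]
\end{definition}

The mean and the entrywise median are $K$-efficient for an absolute constant $K$. For the median, Chernoff's bound and the inequality $4\Phi(t)(1-\Phi(t))\le e^{-t^2/2}$ show that each coordinate of $\sqrt M\,T(W_i)$ exceeds $t\ge0$ with probability at most $e^{-t^2/4}$. The coordinates are independent and symmetric, so their unit linear combinations are uniformly sub-Gaussian.

Equivariance gives $x_i=y+hZ_i$ with $Z_i=\sqrt M\,T(S_i+W_i)$.

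\begin{lemma}[Effective noise]
\label{lem:noise}
Let $T$ be $K$-efficient. For each array $b$ of corruption values in $[-B,B]$, the noise $Z_i$ has a continuous positive density $f^b$, and $\|f^b(\cdot-z)-f^b\|_1\le|z|$. Write $f:=f^0$. There is $\bar f:\R^d\to[0,\infty]$ with $\int(1+|z|)\bar f<\infty$ such that, everywhere and for all such $b,b'$,
\[
(1-\varepsilon)^{dM}f\le f^b\le\bar f,\qquad|f^b-f^{b'}|\le\|b-b'\|_\infty\,\bar f .
\]
\end{lemma}

\begin{proof}
Let $\bar W$ be the mean of the columns of $W_i$. Then
\[
Z_i=\sqrt M\,\bar W+\sqrt M\,T(S_i+W_i-\bar W\one^\top)
\]
is a standard Gaussian vector plus an independent vector. This gives the density and the shift bound. The likelihood ratio of $S_i+W_i$ with respect to $W_i$ is
\begin{equation}
\label{eq:lr}
\prod_{l,m}\bigl(1-\varepsilon+\varepsilon e^{b_{lm}w_{lm}-b_{lm}^2/2}\bigr).
\end{equation}
It is at least $(1-\varepsilon)^{dM}$. Both it and its Lipschitz constant in $b$ are bounded by one function of $w$ that is square integrable under the Gaussian law. Weight the Gaussian law by that function, and let $\bar f$ be the density of its image under $\sqrt M\,T$. The moment bound follows from Cauchy--Schwarz. The inequalities hold at Lebesgue points of $\bar f$, and we set $\bar f=\infty$ elsewhere.
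\end{proof}

\subsection{Beliefs and rationalizability}

Consider any signals $x_i=y+hZ_i$ in which $Z_1,Z_2$ are independent given $y$, with densities $f_{i,y}$ that may depend on $h$. The noise is \emph{regular} if there are densities $f_i$, a constant $c_0>0$ and a function $\bar f$, all independent of $y$ and $h$, such that
\begin{equation}
\label{eq:regular}
c_0f_i\le f_{i,y}\le\bar f,\qquad\int(1+|z|)\bar f<\infty .
\end{equation}
By Lemma~\ref{lem:noise}, bounded rules generate regular noise. Posteriors are given by Bayes' formula at every signal. The \emph{flat posterior} at $x$ has density proportional to $y\mapsto f_{i,y}((x-y)/h)$.

We use interim correlated rationalizability \citep{dekel2007}. Set $R_i^0(x)=A_i$. Let $R_i^{n+1}(x)$ consist of the best replies at $x$ to conjectures that map $(y,x_j)$ measurably to distributions on $R_j^n(x_j)$. Then $\ICR_i(x):=\bigcap_nR_i^n(x)$.

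\begin{definition}[Selection and survival]
A profile $a^*$ is \emph{selected} at $y_0$ if $y_0$ has a neighborhood $O$ such that, for all small $h$, $\ICR_i(x)=\{a_i^*\}$ for both players and all $x\in O$. It \emph{survives} at $y_0$ if the same holds with $a_i^*\in\ICR_i(x)$.
\end{definition}

If two profiles survive at $y_0$, the probability of multiplicity in any neighborhood of $y_0$ stays bounded away from zero, so limit uniqueness fails.

Following \citet{monderer1989}, a set $E$ of signals is \emph{$r$-evident} if $\Pr(x_j\in E\mid x_i=x)\ge r$ for both players and all $x\in E$.

\begin{lemma}[Local beliefs]
\label{lem:local}
Let the noise be regular and let $\calC\subset\R^d$ be compact.
\begin{enumerate}[label=(\alph*),nosep]
\item Uniformly in $x\in\calC$, we have $\E[\,|y-x|+|x_j-x|\mid x_i=x]=O(h)$, and the posterior is within $o(1)$ of the flat posterior in total variation.
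\item If $\calC\subset\calP(a^*,p)$ and $h$ is small, then at every $x\in\calC$ the action $a_i^*$ is the unique best reply to any conjecture giving probability at least $p_i$ to $a_j^*$.
\item If $\calC\subset\calP(a^*,(r,r))$, $h$ is small and $E\subset\calC$ is $r$-evident, then $a_i^*\in\ICR_i(x)$ for all $x\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=x-hz$. The posterior density of $z$ is proportional to $\rho(x-hz)f_{i,x-hz}(z)$. By \eqref{eq:regular}, $\int f_{i,x-hz}(z)\,dz\ge c_0$. By dominated convergence, $\int|\rho(x-hz)-\rho(x)|\bar f(z)\,dz\to0$ uniformly on $\calC$. These facts and the first moment of $\bar f$ give (a).

For (b), the advantage of $a_i^*$ at the payoffs $x$ is bounded below on $\calC$. Replacing $x$ by $y$ changes it by $O(h)$ in expectation. Part (c) follows by induction on $n$, using a conjecture that plays $a_j^*$ on $E$.
\end{proof}

%----------------------------------------------------------------------
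\section{Main result: a square-root law for equilibrium selection}
\label{sec:main}
%----------------------------------------------------------------------

\begin{theorem}[Square-root law]
\label{thm:main}
Fix $\kappa\in(0,1/3]$, $K\ge1$ and $B\ge1$. There are constants $0<\lambda_-<\lambda_+<\infty$, depending only on $(\kappa,K,B)$, such that the following holds for all $N_1,N_2,M,\varepsilon,\rho$, every $K$-efficient estimator, and every $\kappa$-separated rank-one coordination game $y_0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\varepsilon\sqrt{dM}\ge\lambda_+$, there is a $1$-bounded rule, independent of $\sigma$, under which both the top and the bottom profile survive at $y_0$.
\item If $\varepsilon\sqrt{dM}\le\lambda_-$, the risk-dominant profile is selected at $y_0$ under every $B$-bounded rule, even one that varies with $\sigma$.
\end{enumerate}
\end{theorem}

This section proves (a). We first show that a small corruption is almost indistinguishable from a translation of the state, and then use translations to transmit one bit. Part (b) is proved in Section~\ref{sec:sharp}.

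\subsection{Corruption imitates a translation}

\begin{lemma}[Imitation]
\label{lem:imitate}
Let $b\in[-1,1]^d$, and give every corrupted entry in row $l$ the value $b_l$. If $\Delta^2:=\varepsilon^2M\sum_lb_l^4\le1$, then
\[
\bigl\|f^b-f(\cdot-\varepsilon\sqrt M\,b)\bigr\|_1\le2\Delta .
\]
\end{lemma}

\begin{proof}
Subtract $\varepsilon b_l$ from an entry in row $l$ of $S_i+W_i$. The result is a standard normal plus $U=(I-\varepsilon)b_l$, where $\E U=0$ and $|U|\le1$. Its likelihood ratio with respect to the standard normal has second moment $\E e^{UU'}$, with $U'$ an independent copy \citep{ingster2003}. Since $e^t\le1+t+t^2$ for $|t|\le1$, this is at most $1+\varepsilon^2b_l^4$.

Multiplying over entries, the laws of $S_i+W_i$ and $\varepsilon b\one^\top+W_i$ are at $L^1$ distance at most $(e^{\Delta^2}-1)^{1/2}\le2\Delta$. Now apply $\sqrt M\,T$ and use equivariance.
\end{proof}

\subsection{A public bit in the level of payoffs}

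\begin{theorem}[Survival of strict equilibria]
\label{thm:code}
For $r\in[1/2,1)$ and $K\ge1$ there is $\lambda_+(r,K)$ with the following property. Let $\lambda\ge\lambda_+(r,K)$, let $T$ be $K$-efficient, and let $y_0\in\R^d$. There is a $1$-bounded rule $b_{ilm}(y)=b(y)$, independent of $\sigma$, under which every profile that is $r$-dominant at $y_0$ survives at $y_0$. The set $\{b\ne0\}$ can be given arbitrarily small prior probability.
\end{theorem}

\begin{proof}
Let $v=d^{-1/2}(1,\dots,1)$ and $\eta=(1-r)/4$. Let $Z$ have the uncorrupted density $f$. Choose $L\ge1$ so large that
\begin{equation}
\label{eq:L}
8e^{-L/(4K)}\le\eta\delta/4,\qquad\text{where }\delta:=\eta^3/(4L^2).
\end{equation}
Choose $\lambda_+$ so that $\tau:=8L^2/\lambda\le\eta\delta/16$ whenever $\lambda\ge\lambda_+$.

For $J\in\{-1,0,1,2\}$, let $f^{(J)}$ be the noise density when all corruption values equal $JL/\lambda$. These values lie in $[-1,1]$, and Lemma~\ref{lem:imitate} gives
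\begin{equation}
\label{eq:imitate}
\|f^{(J)}-f(\cdot-JLv)\|_1\le\tau .
\end{equation}

\step{Step 1: The rule.}
Place the origin at $y_0$. Write $y=y^\perp+y^vv$ with $y^\perp\perp v$, and set $\|y\|_*=\max\{|y^\perp|,|y^v|\}$. Choose $R>0$ so that every profile that is $r$-dominant at $y_0$ remains so on $\calC=\{\|y\|_*\le2R\}$. For $\ell\ge\ell_0$, with $\ell_0$ large, define
\[
h_\ell=(7/8)^\ell,\qquad R_\ell=R-\sqrt{h_\ell},\qquad
\Sigma_\ell=\bigl\{y:\bigl|\|y\|_*-R_\ell\bigr|<\sqrt{h_\ell}/40\bigr\}.
\]
The shells $\Sigma_\ell$ are disjoint because $1-\sqrt{7/8}>1/20$. Their total probability tends to zero as $\ell_0\to\infty$.

The \emph{$\ell$-cell of index} $\nu\in\mathbb Z$ is the slab $\{\nu Lh_\ell\le y^v<(\nu+1)Lh_\ell\}$. The \emph{target} $G_\ell$ consists of the states with $|y^\perp|\le R_\ell$ whose $\ell$-cell is contained in $\{|y^v|\le R_\ell\}$. Thus
\begin{equation}
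\label{eq:sandwich}
\{\|y\|_*\le R_\ell-Lh_\ell\}\subset G_\ell\subset\{\|y\|_*\le R_\ell\}.
\end{equation}
For $y\in\Sigma_\ell$ in the $\ell$-cell of index $\nu$, define $J(y)\in\{-1,0,1,2\}$ by
\[
\nu+J(y)\equiv
\begin{cases}0\pmod4&\text{if }y\in G_\ell,\\2\pmod4&\text{if }y\notin G_\ell.\end{cases}
\]
Set $b(y)=J(y)L/\lambda$ on the shells and $b(y)=0$ elsewhere.

\step{Step 2: The two grids are separated.}
Given a small $h$, fix $\ell$ with $h_{\ell+1}<h\le h_\ell$, and drop the subscript from $G$ and $\Sigma$. A cell of index $0$ and a cell of index $2$ modulo $4$ are at distance at least $Lh_\ell$. Translating by $hJLv$ instead of $h_\ell JLv$ makes an error of at most $Lh_\ell/4$. Hence, for $y\in\Sigma\cap G$ and $y'\in\Sigma\setminus G$,
\begin{equation}
\label{eq:gap}
\bigl|\,v\cdot(y-y')+hL\,(J(y)-J(y'))\,\bigr|\ge Lh/2 .
\end{equation}

\step{Step 3: Reduction to one estimate.}
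Let $E=\{x\in\calC:\Pr(y\in G\mid x_i=x)\ge1-\eta\}$. This set is the same for both players. By Lemma~\ref{lem:local}(a), it contains any given compact subset of $\{\|x\|_*<R\}$ once $h$ is small. We claim that, for small $h$,
\begin{equation}
\label{eq:claim}
\Pr(x_i\in E\mid y)\ge1-3\eta\quad\text{for every }y\in G .
\end{equation}
The signals are independent given $y$, and $(1-\eta)(1-3\eta)\ge r$. So the claim makes $E$ an $r$-evident set, and Lemma~\ref{lem:local}(c) gives the theorem.

Suppose first that $y$ is at distance at least $h^{3/4}$ from $G^c$. With probability $1-o(1)$ the signal is at distance at least $h^{3/4}/2$ from $G^c$, and such signals lie in $E$ by Lemma~\ref{lem:local}(a). It remains to treat $y\in G$ within $h^{3/4}$ of $G^c$. By \eqref{eq:sandwich}, all states within $4h^{3/4}$ of such a $y$ lie in $\Sigma$ when $h$ is small. All $o(1)$ terms below are uniform in $y$.

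\step{Step 4: Typical signals near the boundary.}
Write $J=J(y)$ and $y^\perp=|y^\perp|u$, with $u\perp v$ a unit vector. Choose $\tilde y$ in the same cell as $y$, with $|\tilde y-y|\le2\eta h$, such that $\tilde y$ is at distance at least $\eta h$ from both faces of the cell and $\tilde y^\perp=cu$ with $0\le c\le R_\ell-\eta h$. By \eqref{eq:imitate} and Lemma~\ref{lem:noise}, the law of $x_i$ given $y$ is within total variation $\eta+\tau/2$ of the law of $\tilde y+h(JLv+Z)$.

Cover $[-L/4,L/4]^2$ by at most $4L^2/\eta^2$ disjoint squares of side $\eta/2$. Call $z$ \emph{good} if $|z|\le h^{-1/4}$, the point $(v\cdot z,u\cdot z)$ lies in $[-L/4,L/4]^2$, and its square has probability at least $\delta$ under $(v\cdot Z,u\cdot Z)$. The squares of smaller probability have total probability at most $\eta$. Hence $Z$ is good with probability at least $1-\eta-4e^{-L/(4K)}-o(1)$. So \eqref{eq:claim} follows if
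\[
x:=\tilde y+h(JLv+z)\in E\quad\text{for every good }z.
\]

\step{Step 5: Good signals reveal the target.}
Let $\mu(dy')=h^{-d}f_{i,y'}((x-y')/h)\,dy'$ be the unnormalized flat posterior at $x$.

Take $z'$ with $|z'|\le h^{-1/4}$ and with the same square as $z$, and put $y'=\tilde y+h(z-z')$. This state lies in $\Sigma$ and in the same cell as $y$. Moreover, for small $h$,
\[
|(y')^\perp|^2\le(R_\ell-\eta h/2)^2+4h^{3/2}\le R_\ell^2 .
\]
So $y'\in G$ and $J(y')=J$, while $(x-y')/h=JLv+z'$. Integrating over $z'$ and using \eqref{eq:imitate},
\[
\mu(G)\ge\delta-\tau-o(1).
\]

States outside $\Sigma$ are at distance at least $h^{3/4}$ from $x$, so they have $\mu$-measure $o(1)$ by \eqref{eq:regular}. For $y'\in\Sigma\setminus G$, put $z'=(x-y')/h-J(y')Lv$. Applying \eqref{eq:gap} to $\tilde y$ and $y'$ gives $|v\cdot(z'-z)|\ge L/2$, and hence $|v\cdot z'|\ge L/4$. Summing over the four values of $J(y')$ and using \eqref{eq:imitate} and \eqref{eq:L},
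\[
\mu(G^c)\le4\bigl(2e^{-L/(4K)}+\tau\bigr)+o(1)\le\eta\delta/2+o(1).
\]
For small $h$ the flat posterior of $G$ is therefore at least $1/(1+\eta)>1-\eta$. By Lemma~\ref{lem:local}(a), $x\in E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Both extreme profiles of a $\kappa$-separated game are $(1-\kappa/2)$-dominant. Apply Theorem~\ref{thm:code}.
\end{proof}

\begin{remark}[The median signals look harmless]
Under this rule, the coordinates of the median noise are i.i.d.\ given $y$, with a positive density. Every estimated payoff difference is thus distributed symmetrically about its true value. Near a nondegenerate rank-one game, the signals are also cycle-free with probability tending to one, by Golden's margin theorem. So the properties in Proposition~5.12 of \citet{golden2026}, even when they hold at every nearby state, do not imply limit uniqueness.
\end{remark}

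\begin{remark}[One rule for almost every game]
The proof uses the form of the rule only inside the cylinder $\{\|y\|_*<R\}$, and gives survival at every point of that cylinder. Off finitely many hyperplanes, the list of $r$-dominant profiles is locally constant. By Vitali's covering theorem, disjoint cylinders of this kind cover almost all of $\R^d$. Hence a single rule makes every $r$-dominant profile survive at almost every state.
\end{remark}

\subsection{No positive corruption rate is harmless}

Below the threshold, a simpler rule still blocks contagion in games that are close to a tie.

\begin{proposition}[Failure at every corruption rate]
\label{prop:any}
For $K\ge1$ there is $c(K)\in(0,1/2)$ with the following property. For all $\varepsilon$ and $M$, every $K$-efficient estimator and every $y_0$, there is a $1$-bounded rule, independent of $\sigma$, under which every profile that is $r$-dominant at $y_0$ survives at $y_0$, where
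\[
r=\tfrac12+c(K)\min\{1,\varepsilon\sqrt M\}.
\]
In particular, both extreme profiles can be made to survive at any rank-one coordination game with $|t_i-\frac12|<r-\frac12$ for both players.
\end{proposition}

\begin{proof}
Put $t_0=3K$. For a unit vector $u$, let $Y=u\cdot Z$, where $Z$ has density $f$. Then $\Pr(|Y|\ge t_0)\le1/4$. By the proof of Lemma~\ref{lem:noise}, $Y$ is a standard normal plus an independent variable. That variable lies in $[-t_0-2,t_0+2]$ with probability at least $1/2$. So the density $f_Y$ is at least some $c_2=c_2(K)\in(0,1)$ on this interval. Set
\[
c_1=c_2^2/16,\qquad s=c_1\min\{1,\varepsilon\sqrt M\},\qquad b_0=s/(\varepsilon\sqrt M)\le c_1,
\]
and take $c(K)=c_1^2/2$, so that $r=1/2+c_1s/2$.

Place the origin at $y_0$, and choose $R$ so that the relevant profiles remain $r$-dominant on $\{|y|\le R\}$. Use the value $0$ on this ball. Outside it, use the value $b_0y_l/|y|$ in row $l$. By Lemma~\ref{lem:local}(c), it suffices to show that $E=\{|x|\le R-t_0h\}$ is $r$-evident for small $h$.

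Suppose evidence fails along a sequence $h\to0$, at signals $x=(R-(t_0+t)h)u$ with $t\ge0$ and $|u|=1$. By Lemma~\ref{lem:local}(a), $t$ stays bounded, so we may assume that $t$ and $u$ converge. Use the coordinates $\theta=(y-Ru)/h$. By Lemma~\ref{lem:noise}, Lemma~\ref{lem:local}(a) and dominated convergence, the beliefs converge to those of the following model. The prior is flat and $E=\{u\cdot x\le-t_0\}$. The noise density $f_\theta$ is $f$ for $u\cdot\theta\le0$, and $f^{b_0u}$ for $u\cdot\theta>0$. In this model put
\[
\Gamma=\int f_\theta(x-\theta)\bigl(\Pr(x_j\in E\mid\theta)-\tfrac12\bigr)\,d\theta .
\]

By Lemma~\ref{lem:imitate}, $\|f^{b_0u}-f(\cdot-su)\|_1\le2sb_0\le2c_1s$. Replacing $f^{b_0u}$ by $f(\cdot-su)$ therefore changes $\Gamma$ by at most $2c_1s$. After the replacement, the model is the uncorrupted one with the slab $0<u\cdot\theta\le s$ deleted from the prior. With $Y'$ an independent copy of $Y$, this gives
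\begin{multline*}
\Gamma+2c_1s\ \ge\ \Bigl[\Pr(Y'-Y\le t)-\tfrac12\Bigr]\\
+\int_0^sf_Y(-t_0-t-m)\Bigl[\tfrac12-\Pr(Y\le-t_0-m)\Bigr]dm .
\end{multline*}
Both terms are nonnegative. If $t\ge1$, the first is at least $c_2^2/4$. If $t\le1$, the second is at least $c_2s/4$. Either way the sum is at least $4c_1s$, so $\Gamma\ge2c_1s$.

The normalizing mass $\int f_\theta(x-\theta)\,d\theta$ is at most $2$. The limiting belief in $E$ is thus at least $1/2+c_1s>r$, a contradiction.
\end{proof}

%----------------------------------------------------------------------
\section{Sharpness: selection below the threshold in every dimension}
\label{sec:sharp}
%----------------------------------------------------------------------

The usual contagion argument examines the beliefs of a marginal type. State-dependent noise can distort those particular beliefs, so we argue on average. We show that any set of types resisting contagion contains a substantial share whose beliefs do not support resistance. We then place a weight on states under which that share would have to be negligible.

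\subsection{A deficit inequality}

Let $w>0$ be a measurable weight on $\R^d$, and write $w(U)=\int_Uw$. Let $g_i(\theta,\cdot)$ be probability densities, jointly measurable, and let $r_1,r_2\in(0,1]$. For a pair $F=(F_1,F_2)$ of measurable functions with values in $[0,1]$, put
\[
q_i^F(\theta)=\int F_i(x)\,g_i(\theta,x)\,dx .
\]
Identify a pair of sets $E=(E_1,E_2)$ with its indicators, and define
\begin{gather*}
V=\int w\,(q_1^E+q_2^E),\qquad
\Delta_i(x)=\int w(\theta)g_i(\theta,x)\bigl(q_j^E(\theta)-r_i\bigr)d\theta,\\
D=\sum_i\int_{E_i}\max\{-\Delta_i(x),0\}\,dx .
\end{gather*}
Thus $V$ is the mass of $E$. The \emph{deficit} $D$ measures how far the beliefs of types in $E_i$ about $E_j$ fall short of $r_i$.

\begin{lemma}[Deficit inequality]
\label{lem:deficit}
Let $\kappa,\alpha\in(0,1)$ and $r_1+r_2\ge1+\kappa$. Put $s=\kappa\alpha^{3/4}/32$ and $\tau=2^{-17}\alpha^2\kappa^4$. Suppose there is $z\in\R^d$ such that, for all $i,\theta,\theta'$,
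\begin{align}
w(\theta+z)&\le(1-\alpha)\,w(\theta),\label{eq:decay}\\
\|g_i(\theta,\cdot+z)-g_i(\theta,\cdot)\|_1&\le s,\label{eq:smooth}\\
\|g_i(\theta,\theta+\cdot)-g_i(\theta',\theta'+\cdot)\|_1&\le\tau.\label{eq:close}
\end{align}
Then $D\ge2^{-9}\alpha\kappa^2\,V$ for every $E$ with $V<\infty$.
\end{lemma}

\begin{proof}
The case $V=0$ is trivial, so rescale $w$ to make $V=1$. We may assume $D\le\kappa/16$. On $[0,1]^2$ let
\[
H(q)=r_1q_1+r_2q_2-q_1q_2 .
\]
Then $\partial_iH=r_i-q_j\in[-1,1]$ and $H\le q_1+q_2$. If $q_j\ge r_i$, raising $q_i$ to $1$ does not increase $H$. Therefore
\begin{equation}
\label{eq:H}
q_j\ge r_i\quad\Longrightarrow\quad H(q)\ge r_i-(1-r_j)q_j\ge\kappa .
\end{equation}
Let $\Psi(t)$ equal $0$ for $t\le\kappa/2$, equal $(t-\kappa/2)^2/\kappa$ on $[\kappa/2,\kappa]$, and equal $t-3\kappa/4$ for $t\ge\kappa$. This function is convex and $C^1$, with $0\le\Psi'\le1$ and $(\Psi')^2\le4\Psi/\kappa$. Define the energy
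\[
\calE(F)=\int w\,\Psi\bigl(H(q^F)\bigr).
\]

\step{Step 1: Every $F\ge E$ has energy at least $\kappa^2/256$.}
Since $\sum_i\int_{E_i}\Delta_i\ge-D$ and $V=1$,
\[
\int w\sum_iq_i^E\bigl(q_j^E-r_i+\kappa/8\bigr)\ge\kappa/16 .
\]
Let $U_0$ be the set where $q_j^E\ge r_i-\kappa/8$ for some $i$. The sum is nonpositive off $U_0$. It is at most $2$ on $U_0$, because $r_i\ge\kappa$. So $w(U_0)\ge\kappa/32$. If $F\ge E$, then \eqref{eq:H} gives $H(q^F)\ge7\kappa/8$ on $U_0$. Finally, $\Psi(7\kappa/8)\ge\kappa/8$.

\step{Step 2: A class with a minimizer.}
Put $\beta=8\tau/\kappa$, so that $\tau\le\beta\le s$. Define the damped translation $(\Lambda F)_i(x)=(1-\beta)F_i(x-z)$, and let
\[
\bar E=\min\Bigl\{1,\ \sum_{n\ge0}\Lambda^nE\Bigr\},\qquad\calF=\{F:E\le F\le\bar E\}.
\]
If $F\in\calF$, then $\Lambda F\le\bar E$, so $\max\{\Lambda F,E\}\in\calF$. By \eqref{eq:close}, every $F$ with $0\le F\le\bar E$ satisfies
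\[
q_1^F+q_2^F\le Q+2\tau/\beta=Q+\kappa/4,\qquad Q(\theta):=\sum_{n\ge0}(q_1^E+q_2^E)(\theta-nz).
\]
For all such $F$, both $\Psi(H(q^F))$ and $\Psi'(H(q^F))$ vanish outside $U=\{Q>\kappa/4\}$. By \eqref{eq:decay}, $\int wQ\le1/\alpha$, so
\begin{equation}
\label{eq:U}
w(U)\le4/(\kappa\alpha).
\end{equation}
The class $\calF$ is convex and weak-$*$ sequentially compact in $(L^\infty)^2$. Weak-$*$ convergence of $F$ implies pointwise convergence of $q^F$. By dominated convergence on $U$, the energy has a minimizer $F\in\calF$.

\step{Step 3: Translation lowers the energy.}
Write $q=q^F$ and $q'=q^{\Lambda F}$. By \eqref{eq:close}, $|q_i'(\theta)-q_i(\theta-z)|\le\beta+\tau\le2\beta$. Integrating over $U$ and using \eqref{eq:decay} and \eqref{eq:U},
\begin{equation}
\label{eq:gain}
\calE(\Lambda F)\le(1-\alpha)\calE(F)+4\beta\,w(U)\le(1-\alpha)\calE(F)+2^{-10}\alpha\kappa^2 .
\end{equation}

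\step{Step 4: The first-order condition.}
Let $F''=\max\{\Lambda F,E\}$ and $q''=q^{F''}$. Since $F$ is a minimizer and $F''\in\calF$,
\[
\int w\,\Psi'(H(q))\,\nabla H(q)\cdot(q''-q)\ge0 .
\]
At every state,
\[
\Psi'(H(q))\,(r_i-q_j)\le r_i-q_j\le r_i-q_j^E,
\]
because \eqref{eq:H} makes $\Psi'=1$ wherever $r_i-q_j\le0$. The function $F_i''-(\Lambda F)_i$ takes values in $[0,1]$ and vanishes off $E_i$. By Fubini's theorem,
\[
\int w\,\Psi'(H(q))\,\nabla H(q)\cdot(q''-q')\le-\sum_i\int\bigl(F_i''-(\Lambda F)_i\bigr)\Delta_i\le D .
\]
Subtracting gives
\begin{equation}
\label{eq:foc}
-D\le\int w\,\Psi'(H(q))\,\nabla H(q)\cdot(q'-q).
\end{equation}

\step{Step 5: Conclusion.}
By \eqref{eq:smooth}, $|q_i'-q_i|\le s+\beta\le2s$. Hence
\begin{align*}
\nabla H(q)\cdot(q'-q)&=H(q')-H(q)+(q_1'-q_1)(q_2'-q_2)\\
&\le H(q')-H(q)+4s^2 .
\end{align*}
Convexity of $\Psi$ and \eqref{eq:foc} now give
\[
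-D\le\calE(\Lambda F)-\calE(F)+4s^2\int w\,\Psi'(H(q)).
\]
By Cauchy--Schwarz, \eqref{eq:U} and Step~1,
\[
\int w\,\Psi'(H(q))\le\frac{4\sqrt{\calE(F)}}{\kappa\sqrt\alpha}\le\frac{64\,\calE(F)}{\kappa^2\sqrt\alpha}.
\]
The term containing $4s^2$ is therefore at most $\alpha\calE(F)/4$. Combining this with \eqref{eq:gain} and Step~1,
\[
D\ge\tfrac34\alpha\,\calE(F)-2^{-10}\alpha\kappa^2\ge2^{-9}\alpha\kappa^2 .\qedhere
\]
\end{proof}

\subsection{A dimension-free contagion theorem}

The next theorem needs neither supermodularity nor a rank restriction, and it does not assume Gaussian noise.

\begin{theorem}[Contagion under state-dependent noise]
\label{thm:robust}
For $\kappa\in(0,1)$ and $K\ge1$ there is $\tau_0(\kappa,K)\in(0,1)$ with the following property in every dimension. Let the noise be regular, with reference densities $f_i$. Suppose that for all $i,y,h,z$ and all unit vectors $u$:
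\begin{enumerate}[label=(\roman*),nosep]
\item $\|f_i(\cdot-z)-f_i\|_1\le|z|$;
\item $\int e^{|u\cdot z'|/K}f_{i,y}(z')\,dz'\le2$;
\item $\|f_{i,y}-f_i\|_1\le\tau_0$.
\end{enumerate}
If $a^*$ is $p$-dominant at $y_0$ and $p_1+p_2\le1-\kappa$, then $a^*$ is selected at $y_0$.
\end{theorem}

\begin{proof}
Put $r_i=1-p_i-\kappa/4>0$, so that $r_1+r_2\ge1+\kappa/2$. We will apply Lemma~\ref{lem:deficit} with $\kappa/2$ in place of $\kappa$.

\step{Step 1: A tilted model and the choice of $\tau_0$.}
Let $(f_{i,\theta})_{\theta\in\R^d}$ be any family satisfying (i)--(iii), and let $u$ be a unit vector. With $\gamma=\kappa/(64K)$ and $\zeta\in[0,1/2]$, define
\[
w(\theta)=e^{-\gamma(u\cdot\theta+\zeta|\theta|)},\qquad
g_i(\theta,x)=\frac{f_{i,\theta}(x-\theta)\,w(x)}{m_i(\theta)\,w(\theta)},
\]
where $m_i(\theta)$ makes $g_i(\theta,\cdot)$ a probability density. For $\omega\in(0,1]$, condition \eqref{eq:decay} holds with $z=\omega u$ and $\alpha=\gamma\omega/4$.

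First take $\zeta=0$. Convexity and (ii) give $\int f_{i,\theta}(z')(e^{\gamma|u\cdot z'|}-1)\,dz'\le\gamma K$. Hence
\begin{equation}
\label{eq:tilt}
|m_i(\theta)-1|+\|g_j(\theta,\theta+\cdot)-f_{j,\theta}\|_1\le\kappa/8,
\end{equation}
and in fact the left side is at most $3\kappa/64$. For densities $\phi,\phi'$, H\"older's inequality gives
\[
\int|\phi-\phi'|\,e^{-\gamma u\cdot z'}dz'\le\|\phi-\phi'\|_1^{7/8}\Bigl(\int(\phi+\phi')\,e^{8\gamma|u\cdot z'|}dz'\Bigr)^{1/8}.
\]
Apply this to $f_{i,\theta}$ and its translate by $\omega u$, which are at distance at most $\omega+2\tau_0$. Apply it also to $f_{i,\theta}$ and $f_{i,\theta'}$, which are at distance at most $2\tau_0$. In both cases (ii) bounds the last factor by $2$. For $\tau_0\le\omega$, the left sides of \eqref{eq:smooth} and \eqref{eq:close} are therefore at most $C\omega^{7/8}$ and $C\tau_0^{7/8}$, with $C$ absolute.

The tolerance $s$ in Lemma~\ref{lem:deficit} is a constant multiple of $\omega^{3/4}$. So we can choose $\omega$ with $C\omega^{7/8}\le s/2$, and then $\tau_0<\omega$ with $C\tau_0^{7/8}\le\tau/2$. These choices depend only on $(\kappa,K)$.

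Passing to $\zeta>0$ changes each unnormalized density $m_ig_i$, in $L^1$, by at most
\[
\int f_{i,\theta}(z')\,e^{\gamma|u\cdot z'|}\bigl(e^{\gamma\zeta|z'|}-1\bigr)dz' .
\]
This tends to zero with $\zeta$, uniformly over $\theta$, $u$ and the family. Indeed, (ii) in the coordinate directions gives $\int f_{i,\theta}\,e^{|z'|/(dK)}\le2$, and Cauchy--Schwarz applies. Fix $\zeta>0$ so small that \eqref{eq:smooth}, \eqref{eq:close} and \eqref{eq:tilt} hold. This $\zeta$ may depend on $d$, but $\tau_0$ does not.

\step{Step 2: The resisting types.}
Pick $y_1\in\calP(a^*,0)$. By convexity and openness there is $R>0$ such that the closed $2R$-neighborhood $\calC$ of the segment $[y_0,y_1]$ lies in $\calP(a^*,p)$, and the closed $2R$-ball about $y_1$ lies in $\calP(a^*,0)$.

Let $N^{(i)}=\{x:\ICR_i(x)\ne\{a_i^*\}\}$ and $N=N^{(1)}\cup N^{(2)}$. For small $h$, Lemma~\ref{lem:local}(b) shows that $N$ misses the $2R$-ball about $y_1$. It also shows that each $x\in N^{(i)}\cap\calC$ gives probability at least $1-p_i$ to $\{R_j^n\ne\{a_j^*\}\}$ for every $n$. These sets decrease to $N^{(j)}$, so
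\begin{equation}
\label{eq:resist}
\Pr\bigl(x_j\in N^{(j)}\mid x_i=x\bigr)\ge1-p_i\quad\text{for }x\in N^{(i)}\cap\calC .
\end{equation}

\step{Step 3: Reduction to a half-space.}
Suppose that $N$ meets the open $R$-ball about $y_0$ along a sequence $h\to0$. By continuity, some point $y_2$ of the segment is at distance exactly $R$ from $N$. Choose $x^*\in N$ with $|x^*-y_2|\le R+h/2$, and let $u$ be the unit vector pointing from $y_2$ to $x^*$.

Rescale states and signals by $y\mapsto(y-x^*)/h$, and write $f_{i,\theta}$ for the noise density at the rescaled state $\theta$. A point of $N$ with rescaled coordinate $x$ satisfies $|x^*+hx-y_2|\ge R$. Expanding the square gives
\[
u\cdot x\ge-\frac12-\frac{h|x|^2}{2R}.
\]
Let $E_i$ be the rescaled $N^{(i)}$ intersected with $\{u\cdot x\ge-1\}$. The intersection removes only points with $|x|^2>R/h$, and $0\in E_1\cup E_2$.

Fix a radius $\Gamma>0$. By \eqref{eq:resist} and Lemma~\ref{lem:local}(a), for small $h$ every $x\in E_i$ with $|x|\le\Gamma$ satisfies
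\begin{equation}
\label{eq:flat}
\int f_{i,\theta}(x-\theta)\bigl(P_j(\theta)-r_i-\kappa/8\bigr)d\theta\ge0,
\end{equation}
where $P_j(\theta)=\int_{E_j}f_{j,\theta}(x'-\theta)\,dx'$.

\step{Step 4: The deficit is small.}
Form the tilted model of Step~1. By \eqref{eq:tilt},
\[
m_i(\theta)\bigl(P_j(\theta)-r_i-\kappa/8\bigr)\le q_j^E(\theta)-r_i .
\]
Multiplying \eqref{eq:flat} by $w(x)$ therefore gives $\Delta_i(x)\ge0$ for all $x\in E_i$ with $|x|\le\Gamma$. By \eqref{eq:regular} and \eqref{eq:tilt},
\begin{equation}
\label{eq:mass}
\tfrac12c_0\,w(x)\le\int w(\theta)g_i(\theta,x)\,d\theta\le2\|\bar f\|_1\,w(x).
\end{equation}
On $E_i$ we have $w(x)\le e^{\gamma}e^{-\gamma\zeta|x|}$. Hence $V<\infty$ and
\begin{equation}
\label{eq:tail}
D\le4e^{\gamma}\|\bar f\|_1\int_{|x|>\Gamma}e^{-\gamma\zeta|x|}\,dx .
\end{equation}

\step{Step 5: The mass is not small.}
Say $0\in E_i$. By \eqref{eq:flat} at $x=0$ and \eqref{eq:regular},
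\[
c_0r_i\le\int_{E_j}\Bigl(\int\bar f(-\theta)\bar f(x'-\theta)\,d\theta\Bigr)dx' .
\]
The inner integral is a fixed integrable function of $x'$. It defines a finite measure that is absolutely continuous with respect to $e^{-2\gamma|x'|}dx'$. Since $w(x')\ge e^{-2\gamma|x'|}$, the integral $\int_{E_j}w$ is bounded below by a positive constant. By \eqref{eq:mass}, $V\ge V_0$ for some $V_0>0$ independent of $h$, $u$ and $\Gamma$.

Choose $\Gamma$ so that the right side of \eqref{eq:tail} is less than $2^{-9}\alpha(\kappa/2)^2V_0$, and then take $h$ small. This contradicts Lemma~\ref{lem:deficit}. So $N$ misses the open $R$-ball about $y_0$ for all small $h$.
\end{proof}

\subsection{Consequences for the multi-market game}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The risk-dominant profile of a $\kappa$-separated game is $p$-dominant for some $p$ with $p_1+p_2\le1-\kappa/2$. Let $\tau_0=\tau_0(\kappa/2,2K)$. The second moment of the likelihood ratio \eqref{eq:lr} is
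\[
\prod_{l,m}\bigl(1+\varepsilon^2(e^{b_{lm}^2}-1)\bigr)\le\exp\bigl(\lambda^2e^{B^2}\bigr).
\]
Choose $\lambda_-\in(0,\lambda_+)$ so that this is at most $1+\tau_0^2$ for $\lambda\le\lambda_-$.

By Cauchy--Schwarz, $\|f_{i,y}-f\|_1\le\tau_0$ and $\int e^{|u\cdot z|/(2K)}f_{i,y}(z)\,dz\le2$. Lemma~\ref{lem:noise} gives regularity and condition (i), with $f_i=f$. Theorem~\ref{thm:robust} applies.
\end{proof}

\begin{remark}[State-independent corruption]
\label{rem:independent}
Suppose a bounded rule depends on neither $y$ nor $\sigma$. Take $f_i$ to be the corrupted density itself. Then (iii) holds with distance zero, (i) holds by Lemma~\ref{lem:noise}, and (ii) holds for some finite constant by the Cauchy--Schwarz and Jensen inequalities. So the risk-dominant profile is selected at every rank-one coordination game with $t_1+t_2\ne1$, for all $\varepsilon$ and $M$. This is the classical case of state-independent noise, and it agrees with Golden's conjecture.
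\end{remark}

%----------------------------------------------------------------------
\section{Discussion}
\label{sec:discussion}
%----------------------------------------------------------------------

\subsection{Summary}

Estimation by the median tolerates a constant fraction of corrupted observations, whether or not their values depend on the state. Selection in separated rank-one coordination games tolerates a constant fraction when the values are bounded and fixed (Remark~\ref{rem:independent}). When they are bounded but state-dependent, the tolerable fraction is of order $1/\sqrt{dM}$, for every efficient equivariant estimator (Theorem~\ref{thm:main}). Any proof of multi-market limit uniqueness at all $\varepsilon$ and $M$ must therefore use the independence of the corruption from the state, which the estimation bounds do not need.

\subsection{Open questions}

First, we have not optimized the dependence of $\lambda_-$ and $\lambda_+$ on $\kappa$. Is there, for the median, a limiting curve in $\lambda$ that separates the games with selection from those without it?

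Second, players could give up efficiency on purpose, for instance by discarding markets. Theorem~\ref{thm:main}(b) shows that this restores selection if the retained number $M'\ge1$ satisfies $\varepsilon\sqrt{dM'}\le\lambda_-$. The best accuracy compatible with selection, over all estimators, is not determined here.

Third, Lemma~\ref{lem:deficit} uses a two-player potential. A version for many players and general monotone potentials would extend the square-root law beyond $p$-dominance.

\begin{thebibliography}{99}

\bibitem[Bash et~al.(2013)]{bash2013}
Bash, B.A., Goeckel, D., Towsley, D., 2013. Limits of reliable communication with low probability of detection on AWGN channels. IEEE J. Sel. Areas Commun. 31, 1921--1930.

\bibitem[Carlsson and van Damme(1993)]{carlsson1993}
Carlsson, H., van Damme, E., 1993. Global games and equilibrium selection. Econometrica 61, 989--1018.

\bibitem[Chen and Wornell(2001)]{chen2001}
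Chen, B., Wornell, G.W., 2001. Quantization index modulation: a class of provably good methods for digital watermarking and information embedding. IEEE Trans. Inf. Theory 47, 1423--1443.

\bibitem[Costa(1983)]{costa1983}
Costa, M.H.M., 1983. Writing on dirty paper. IEEE Trans. Inf. Theory 29, 439--441.

\bibitem[Dekel et~al.(2007)]{dekel2007}
Dekel, E., Fudenberg, D., Morris, S., 2007. Interim correlated rationalizability. Theor. Econ. 2, 15--40.

\bibitem[Frankel et~al.(2003)]{frankel2003}
Frankel, D.M., Morris, S., Pauzner, A., 2003. Equilibrium selection in global games with strategic complementarities. J. Econ. Theory 108, 1--44.

\bibitem[Golden(2026)]{golden2026}
Golden, D., 2026. Low-rank payoffs and limit uniqueness in global games. arXiv:2607.23360.

\bibitem[Huber(1964)]{huber1964}
Huber, P.J., 1964. Robust estimation of a location parameter. Ann. Math. Stat. 35, 73--101.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
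Ingster, Y.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing under Gaussian Models. Springer, New York.

\bibitem[Kajii and Morris(1997)]{kajii1997}
Kajii, A., Morris, S., 1997. The robustness of equilibria to incomplete information. Econometrica 65, 1283--1309.

\bibitem[Ker(2007)]{ker2007}
Ker, A.D., 2007. A capacity result for batch steganography. IEEE Signal Process. Lett. 14, 525--528.

\bibitem[Monderer and Samet(1989)]{monderer1989}
Monderer, D., Samet, D., 1989. Approximating common knowledge with common beliefs. Games Econ. Behav. 1, 170--190.

\bibitem[Morris et~al.(1995)]{mrs1995}
Morris, S., Rob, R., Shin, H.S., 1995. $p$-Dominance and belief potential. Econometrica 63, 145--157.

\bibitem[Morris et~al.(2016)]{msy2016}
Morris, S., Shin, H.S., Yildiz, M., 2016. Common belief foundations of global games. J. Econ. Theory 163, 826--848.

\bibitem[Morris and Ui(2005)]{morrisui2005}
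Morris, S., Ui, T., 2005. Generalized potentials and robust sets of equilibria. J. Econ. Theory 124, 45--78.

\bibitem[Morris and Yang(2022)]{morrisyang2022}
Morris, S., Yang, M., 2022. Coordination and continuous stochastic choice. Rev. Econ. Stud. 89, 2687--2722.

\bibitem[Oury(2013)]{oury2013}
Oury, M., 2013. Noise-independent selection in multidimensional global games. J. Econ. Theory 148, 2638--2665.

\bibitem[Ui(2001)]{ui2001}
Ui, T., 2001. Robust equilibria of potential games. Econometrica 69, 1373--1380.

\bibitem[Ui(2023)]{ui2023}
Ui, T., 2023. Strategic ambiguity in global games. arXiv:2303.12263.

\bibitem[Veiel(2025)]{veiel2025}
Veiel, R., 2025. Limits of global games. Working paper.

\bibitem[Yang(2015)]{yang2015}
Yang, M., 2015. Coordination with flexible information acquisition. J. Econ. Theory 158, 721--738.

\end{thebibliography}

\end{document}
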